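\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\pto}{\stackrel{\mathrm{P}}{\to}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Sharp limits on the model selection consistency of\\
Bayes factors based on $R^2$ for ANOVA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider normal two-way ANOVA with $p\geq q$ levels, no empty cell and at least
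two observations per cell on average. We find the exact order that the
noncentrality must exceed if the Bayes factors of the five usual models are to be
simultaneously and uniformly consistent under the best choice of priors. It is
$pq^{1/2}$ among mixtures of $g$-priors and $p^{2/3}q^{5/6}$ among all
spherically symmetric priors, whereas $F$ tests need only $(pq)^{1/2}$.
These are cases of two formulas which cover any fixed number of factors.
For orthogonal two-way designs we also let the prior model probabilities vary,
with none above that of the null model, and find the exact trade-off which then
remains between detecting main effects and detecting interactions.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper asks how small an effect can be if Bayes factors are still to identify
the true ANOVA model. The main example is the two-way layout
\begin{equation}\label{eq:twoway}
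 y_{ijl}=\mu+\alpha_i+\beta_j+(\alpha\beta)_{ij}+e_{ijl},\qquad
 e_{ijl}\sim N(0,\sigma^2),
\end{equation}
with independent errors and unknown $\sigma^2$. Factor $A$ has $p$ levels, factor
$B$ has $q$ levels, $p\geq q\geq2$, and cell $(i,j)$ has $r_{ij}\geq1$
observations. Put $n=\sum r_{ij}$ and assume $\bar r=n/(pq)\geq2$.
The candidates are the null model $\M_1$, the one-factor models $\M_{A+1}$ and
$\M_{B+1}$, the additive model $\M_{A+B+1}$ and the full model $\M_*$.
A set of Bayes factors is consistent if the Bayes factor of each wrong model
against the true one tends to zero in probability.

\citet{Stone} showed that BIC can be inconsistent when the number of levels is
proportional to $n$. \citet{Maruyama} obtained closed-form Bayes factors from a
mixture of the $g$-priors of \citet{Zellner}, and showed that they do much better.
They still have an inconsistency region. Let $c_A,c_B,c_{AB}$ be the
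noncentralities of the three effects in an orthogonal design, divided by $n$.
When $p,q\to\infty$ with $\bar r$ fixed, his Bayes factors are inconsistent under
$\M_*$ if, in the limit,
\begin{equation}\label{eq:region}
 (1+c_{AB})^{\bar r}<\bar r\,(1+c_A+c_B+c_{AB}).
\end{equation}
Related regions were found by \citet{MGC} for intrinsic priors, by \citet{WM} for
nonnested models, and by \citet{MST} for several standard priors.
In the other direction, \citet{BGM} showed that a mixing density with full support
leaves no inconsistency region in the one-way layout with known variance, and
\citet{Wang} proposed priors on $g$ which avoid the region around the null model
in ANOVA. \citet{SHM} found another difficulty, the conditional Lindley paradox:
for fixed $n$ and the standard mixtures, a smaller model defeats a larger one when
a coefficient which they share tends to infinity.

These results concern particular priors or families of priors. We determine the
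best that can be achieved by any priors of the same type. Each model may have its
own prior, depending in any way on the design. We treat two classes: all mixtures
of $g$-priors, and all spherically symmetric priors. The second class yields every
Bayes factor which, under the usual treatment of $(\mu,\sigma^2)$, depends on the
data only through the model's $R^2$.

Suppose that the true mean has noncentrality at least $\rho$ relative to each
model not containing the true model, and ask for consistency uniformly over such
means. Theorem \ref{thm:main} shows that this can be achieved
\begin{enumerate}
\item by mixtures of $g$-priors if and only if $\rho/(pq^{1/2})\to\infty$;
\item by spherically symmetric priors if and only if
 $\rho/(p^{2/3}q^{5/6})\to\infty$.
\end{enumerate}
This holds whichever of $p$, $q$ and $\bar r$ tend to infinity.
The classical detection boundary, attained by $F$ tests, is $(pq)^{1/2}$
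\citep{Baraud,IS}. So both classes lose a power of the number of levels, although
neither loses anything in the one-way layout. To our knowledge, neither these
rates nor any such gap over a whole class of priors has appeared before.
One consequence is that the region \eqref{eq:region} can be removed entirely when
$q\to\infty$, without leaving Maruyama's closed-form family. Another is that, for
fixed $q$ and $\bar r$, no finite lower bound on $c_{AB}$ is enough for any
mixture of $g$-priors.

The loss comes from a conflict among three models. To be rejected under $\M_1$, a
model of dimension $s$ must put its prior on noncentralities much larger than
$\sqrt s$. It then gains evidence quickly from any effect that it contains. The
full model, of dimension $k$, cannot keep up: at noncentrality of order $\rho$ its
log Bayes factor is at most of order $\rho^2/k$. Balancing the two gains gives the
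rates.

Theorem \ref{thm:main} is about the Bayes factors themselves, or equivalently
about posterior probabilities under fixed prior model probabilities.
In Theorem \ref{thm:trade} we take an orthogonal two-way design, bound the effects
from above, and let the model probabilities depend on $n$, with none larger than
that of $\M_1$. The effects get separate thresholds
$\rho_B\leq\rho_A\leq\rho_{AB}=o(n)$. Posterior consistency is then attainable by
spherically symmetric priors if and only if
\[
 \rho_B\,\rho_j/d_j\to\infty\qquad\text{for } j=B,\ A,\ AB,
\]
where $d_j$ is the number of degrees of freedom of effect $j$.
For $F$ tests the condition is $\rho_j^2/d_j\to\infty$.

Section \ref{sec:BF} introduces a general form of the problem, the two classes of
priors and their Bayes factors. Section \ref{sec:consistency} gives the exact
rates. Section \ref{sec:twoway} returns to two-way ANOVA. The main proofs are
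collected in the Appendix.

\section{Bayes factors based on $R^2$}
\label{sec:BF}
\subsection{Re-parameterized ANOVA}
After centering and scaling the effects, an ANOVA model takes the form
\[
 \bm y\sim N_n(\mu\bm 1_n+\sigma\bt,\ \sigma^2\bm I_n),\qquad
 \M_\gamma:\ \bt\in V_\gamma\quad(\gamma\in\mathcal G),
\]
where each $V_\gamma$ is a linear subspace orthogonal to $\bm 1_n$.
Thus $\|\bt\|^2$ is the noncentrality. Write $N=n-1$ and $k_\gamma=\dim V_\gamma$.
Everything may depend on $n$ unless it is called fixed or constant, and limits are
taken as $n\to\infty$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] $\mathcal G$ is a fixed finite set and the spaces $V_\gamma$ are
 distinct. They include $V_1=\{\bm 0\}$ and a space $V_*\neq\{\bm0\}$ containing
 all the others.
\item[(A2)] Some unit vector $\bm e\in V_*$ is orthogonal to every $V_\gamma$ with
 $\gamma\neq *$.
\item[(A3)] $k=\dim V_*\leq N/2$.
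\end{enumerate}
These conditions hold for the hierarchical models of a factorial layout with a
fixed number of factors, no empty cell and at least two observations per cell on
average. Balance is not needed. In (A2), take $\bm e$ orthogonal to the model which
omits only the highest interaction.

Let $\bm z=\bm y-\bar y\bm 1_n$. For a subspace $V$, let $R_V^2$ be the squared
length of the projection of $\bm u=\bm z/\|\bm z\|$ on $V$, and put
$R_\gamma^2=R^2_{V_\gamma}$. The law of $\bm u$ depends only on $\bt$. We write
$\PR_{\bt}$ and $\E_{\bt}$ accordingly, and set $\mu=0$, $\sigma=1$ in
calculations.

\subsection{Priors and the Bayes factors}
In each model, $(\mu,\sigma^2)$ has the right-Haar density $1/\sigma^2$, and $\bt$
independently has a proper prior $\Pi_\gamma$ on $V_\gamma$. We call $\Pi_\gamma$
\emph{spherical} if it is invariant under the orthogonal transformations of
$V_\gamma$. It is then determined by the law $\pi_\gamma$ of
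$\lambda=\|\bt\|^2$. A \emph{mixture of $g$-priors} is the special case
$\lambda=g\chi^2_{k_\gamma}$, where $g$ has an arbitrary distribution and is
independent of the chi-squared variable.

Let $\BF_\gamma$ be the Bayes factor of $\M_\gamma$ against $\M_1$, so that
$\BF_1=1$. Integrating out $\mu$ and changing variable from $\sigma$ to
$\|\bm z\|/\sigma$ gives
\begin{equation}\label{eq:BF}
 \BF_\gamma=\int e^{-\|\bt\|^2/2}\,\E[\exp(\chi_N\,\bt'\bm u)]\,\Pi_\gamma(d\bt),
\end{equation}
where the expectation is over a chi variable $\chi_N$. In polar coordinates the
integrand is seen to be the likelihood ratio of $\bm u$; compare \citet{BPV}.
Hence
\begin{equation}\label{eq:change}
 \E_{\bm0}[\BF_\gamma 1_E]=\int\PR_{\bt}(E)\,\Pi_\gamma(d\bt)
\end{equation}
for every event $E$ determined by $\bm u$.

Let $\upsilon_s$ be one coordinate of a uniform unit vector in $\mathbb R^s$, and
let $(a)_j$ denote the rising factorial. For a spherical prior with $k_\gamma=s$,
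\eqref{eq:BF} becomes $\BF_\gamma=\int L_{s,\lambda}(R_\gamma^2)\,\pi_\gamma(d\lambda)$,
where
\begin{equation}\label{eq:L}
 L_{s,\lambda}(x)=e^{-\lambda/2}\,\E\exp\bigl(\sqrt{\lambda x}\,\chi_N\upsilon_s\bigr)
 =e^{-\lambda/2}\sum_{j\geq0}\frac{(N/2)_j}{(s/2)_j}\frac{(\lambda x/2)^j}{j!}.
\end{equation}
So $\BF_\gamma$ is a nondecreasing function of $R_\gamma^2$. Conversely, if
\eqref{eq:BF} is a function of $R^2_\gamma$, it is unchanged when $\Pi_\gamma$ is
averaged over the orthogonal group, and so it comes from a spherical prior.
From $\sqrt{\lambda x}\,\chi_N\leq\lambda/(2a)+ax\chi_N^2/2$ and
$1-ax\geq(1-x)^a$ we get
\begin{equation}\label{eq:Lupper}
 L_{s,\lambda}(x)\leq e^{\lambda(1-a)/(2a)}(1-x)^{-aN/2},\qquad 0<a\leq1 .
\end{equation}
The case $a=1$ shows that $\BF_\gamma$ is finite whenever $R_\gamma^2<1$.

For a fixed $g$, the Bayes factor is $G_{s,g}(R_\gamma^2)$, where
\begin{equation}\label{eq:G}
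 G_{s,g}(x)=(1+g)^{-s/2}\Bigl(1-\frac{gx}{1+g}\Bigr)^{-N/2}.
\end{equation}
The null-based Bayes factors of \citet{ZS}, \citet{Liang}, \citet{MGC} and
\citet{Bayarri} are mixtures of \eqref{eq:G}. We shall use the closed-form family
of \citet[Theorem 2.1]{Maruyama} and \citet{MG}. On a subspace $V\subseteq V_*$ of
dimension $s$, give $g$ the density proportional to
$g^{\kappa-1}(1+g)^{-(N-s)/2}$. A beta integral gives the Bayes factor
\begin{equation}\label{eq:Q}
 Q_V=\frac{\Gamma(N/2-\kappa)\,\Gamma(\{N-s\}/2)}
 {\Gamma(N/2)\,\Gamma(\{N-s\}/2-\kappa)}\,(1-R_V^2)^{-\kappa}.
\end{equation}
Maruyama's recommended exponent is $\kappa=(N-s-1)/2$. We instead take one
exponent for all models,
\begin{equation}\label{eq:kappa}
 \kappa=\epsilon(N-k)/2,\qquad 0<\epsilon<1,\quad(1-\epsilon)(N-k)\geq2,
\end{equation}
and write $Q_\gamma=Q_{V_\gamma}$. With a common exponent, \eqref{eq:Q} has the
form of the fractional Bayes factor of \citet{OHagan}.

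\section{Model selection consistency}
\label{sec:consistency}
For $\rho>0$, let
\[
 \Theta_\gamma(\rho)=\{\bt\in V_\gamma:\ \dist^2(\bt,V_{\gamma'})\geq\rho
 \ \text{ whenever }V_{\gamma'}\not\supseteq V_\gamma\}.
\]
We say that $\{\BF_\gamma\}$ is \emph{consistent at separation $\rho$} if
\[
 \BF_{\gamma'}/\BF_\gamma\pto0
\]
for all $\gamma'\neq\gamma$, along every sequence of true parameters
$\bt\in\Theta_\gamma(\rho)$. This property is preserved when $\rho$ is increased.

As a benchmark, test each model against $\M_*$ by an $F$ test whose level tends to
zero slowly, and select the smallest model that is not rejected. By Chebyshev's
inequality this finds the true model with probability tending to one when
$\rho/\sqrt k\to\infty$. The corresponding rates for Bayes factors are
\begin{equation}\label{eq:rates}
 \rho_G=\max_{\gamma\neq1}\ k\,k_\gamma^{-1/2},\qquad
 \rho_S=\max_{\gamma\neq1}\ \min\bigl\{k\,k_\gamma^{-1/2},\ k^{2/3}k_\gamma^{1/6}\bigr\}.
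\end{equation}

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item There are mixtures of $g$-priors whose Bayes factors are consistent at
 separation $\rho$ if and only if $\rho/\rho_G\to\infty$.
\item There are spherical priors whose Bayes factors are consistent at
 separation $\rho$ if and only if $\rho/\rho_S\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:main}.
\end{proof}

Note that $k^{1/2}\leq\rho_S\leq k^{3/4}$ and $\rho_S\leq\rho_G\leq k$.
Between the benchmark and these rates, the failure is decisive: the odds tend to
infinity in favor of a false model.

\begin{thm}\label{thm:fail}
Assume \textup{(A1)--(A3)}. Fix $\gamma\neq1$ such that $s=k_\gamma$ is bounded or
tends to infinity. Let $\Pi_\gamma$ and $\Pi_*$ be spherical, and suppose that
$\BF_\gamma\pto0$ under $\M_1$. Let $\rho/\sqrt k\to\infty$, and assume either
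\begin{enumerate}
\item[(a)] $\rho=O(\min\{ks^{-1/2},k^{2/3}s^{1/6}\})$, or
\item[(b)] $\rho=O(ks^{-1/2})$ and $\Pi_\gamma$ is a mixture of $g$-priors.
\end{enumerate}
Then there is a sequence $\bt_0\in V_\gamma$ such that
\[
 \BF_*/\BF_\gamma\pto0\quad\text{at}\quad
 \bt=\bt_0+\sqrt\rho\,\bm e\in\Theta_*(\rho).
\]
If $\liminf\Pi_\gamma(\|\bt\|^2\leq C_0n)>0$ for some constant $C_0$, we may take
$\|\bt_0\|^2=O(n)$.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:fail}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The failure in Theorem \ref{thm:fail} differs from the conditional Lindley
 paradox. By the last assertion it occurs with $\|\bt\|^2/n$ bounded, provided the
 prior regards such effects as plausible. It also affects \eqref{eq:Q} with a
 common $\kappa$, although the law of $Q_*/Q_\gamma$ then does not depend on
 $\bt_0$.
\item The priors which attain the rates depend on the design and on $\rho$, and
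 they typically put most of their mass on small effects. They show what is
 possible, and we do not propose them as defaults.
\item The theorems assume one spherical prior per model. They do not cover priors
 with a separate scale for each effect, such as those of \citet{SHM}.
\end{enumerate}
\end{remark}

Table \ref{tab:rates} evaluates \eqref{eq:rates} for factorial layouts.
In the $p\times q$ layout, $k=pq-1$, and $\M_{B+1}$ contributes the stated orders.
The other models contribute at most $O(p^{1/2}q)$, and
$p^{1/2}q\leq p^{2/3}q^{5/6}$. With $m$ factors of $p$ levels each, the dimensions
have orders $p^i$ for $1\leq i\leq m$. The exponent of $\rho_S$ is then
$\max_i\min\{m-i/2,\ 2m/3+i/6\}$, which for $m\geq2$ is attained at
$i=\lfloor m/2\rfloor$.

\begin{table}[ht]
\centering
\caption{Order that the noncentrality must exceed for consistency}
\label{tab:rates}
\medskip
\begin{tabular}{lccc}\toprule
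layout & $F$ tests & spherical priors & mixtures of $g$-priors\\ \midrule
one-way, $p$ levels & $p^{1/2}$ & $p^{1/2}$ & $p^{1/2}$\\
$p\times q$, $p\geq q$ & $p^{1/2}q^{1/2}$ & $p^{2/3}q^{5/6}$ & $pq^{1/2}$\\
$p\times2$ & $p^{1/2}$ & $p^{2/3}$ & $p$\\
$p\times p$ & $p$ & $p^{3/2}$ & $p^{3/2}$\\
$p^m$, $m$ even & $p^{m/2}$ & $p^{3m/4}$ & $p^{m-1/2}$\\
$p^m$, $m\geq3$ odd & $p^{m/2}$ & $p^{3m/4-1/12}$ & $p^{m-1/2}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Two-way ANOVA}
\label{sec:twoway}
Return to \eqref{eq:twoway}, with $p\geq q\geq2$ and $\bar r\geq2$. As in
\citet{Maruyama}, assume in this section that the cell counts are proportional,
$r_{ij}=r_{i\cdot}r_{\cdot j}/n$. Then $V_*$ is the orthogonal sum of three effect
spaces, of dimensions
\[
 d_B=q-1\ \leq\ d_A=p-1\ \leq\ d_{AB}=(p-1)(q-1).
\]
Let $\lambda_j=nc_j$ be the squared length of the component of $\bt$ in the space
of effect $j$.

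\subsection{The inconsistency region}
Whether a mixture of $g$-priors must have an inconsistency region depends on the
smaller factor.

\begin{cor}\label{cor:region}
\begin{enumerate}
\item Assume $q\to\infty$. Let $\epsilon\to0$ with $\epsilon^2q\to\infty$, for
 example $\epsilon=q^{-1/2}\log q$. Then $\{Q_\gamma\}$ is consistent at every
 separation with $\rho/(\epsilon pq)\to\infty$. This includes $\rho=cn$ for each
 constant $c>0$.
\item Assume $p\to\infty$, with $q$ fixed and $\bar r$ bounded.
\begin{enumerate}
\item Let $\Pi_*$ be spherical, and let $\Pi_{B+1}$ be a mixture of $g$-priors
 with $\BF_{B+1}\pto0$ under $\M_1$. For each constant $c>0$, there is a sequence
 of parameters with $c_{AB}=c$ along which $\BF_*/\BF_{B+1}\pto0$.
\item There are spherical priors which are consistent at separation
 $p^{2/3}\log p$, and hence at $cn$ for each constant $c>0$.
\end{enumerate}
\end{enumerate}
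\end{cor}
\begin{proof}
Part 1 is proved at the end of Appendix \ref{app:main}. Part 2 follows from
Theorem \ref{thm:fail}(b) and Theorem \ref{thm:main}.
\end{proof}

\subsection{Consistency with varying model probabilities}
Prior model probabilities which tend to zero can do the work of rejecting a small
model under $\M_1$. We now determine how much this helps.

Let $0<\rho_B\leq\rho_A\leq\rho_{AB}=o(n)$. Call $\bt\in V_\gamma$
\emph{eligible} for $\M_\gamma$ if $\|\bt\|^2\leq n$ and the following holds:
for $\gamma\neq*$, each main effect $j$ of the model has $\lambda_j\geq\rho_j$;
for $\gamma=*$, $\lambda_{AB}\geq\rho_{AB}$. The posterior is \emph{consistent} if,
for each $\gamma$, $\PR(\M_\gamma|\bm y)\pto1$ along every sequence eligible for
$\M_\gamma$. The model probabilities may depend on $n$, subject to
\begin{equation}\label{eq:weights}
 0<\PR(\M_\gamma)\leq\PR(\M_1).
\end{equation}

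\begin{thm}\label{thm:trade}
In this setting, there are spherical priors and model probabilities satisfying
\eqref{eq:weights} for which the posterior is consistent if and only if
\begin{equation}\label{eq:product}
 \frac{\rho_B^2}{q-1}\to\infty,\qquad
 \frac{\rho_B\,\rho_A}{p-1}\to\infty,\qquad
 \frac{\rho_B\,\rho_{AB}}{(p-1)(q-1)}\to\infty .
\end{equation}
Under \eqref{eq:product}, the closed-form Bayes factors \eqref{eq:Q} can be used,
and the bound $\|\bt\|^2\leq n$ can be dropped.
\end{thm}
\begin{proof}
The proof is in Appendix \ref{app:trade}.
\end{proof}

\begin{remark}
In the $p\times p$ layout, $F$ tests detect main effects above $p^{1/2}$ and
interactions above $p$ at the same time. Theorem \ref{thm:trade} requires the
product of the two thresholds to exceed $p^2$. The interaction threshold can
approach $p$ only if the main-effect threshold rises to nearly $p$. If the
main-effect threshold approaches $p^{1/2}$, the interaction threshold returns to
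the order $p^{3/2}$ of Table \ref{tab:rates}.
\end{remark}

\appendix
\section{Proof of Theorem \ref{thm:fail}}
\label{app:fail}
Below, ``with high probability'' means with probability tending to one, and
inequalities between sequences are asserted for large $n$.

\subsection*{Preparation: random part}
The first lemma is the standard second-moment bound of minimax testing
\citep{Baraud,IS}.

\begin{lem}\label{lem:second}
Let $V$ be a subspace of dimension $d$, let $\bt_0\perp V$ and $\bxi\in V$. If the
statistic $X\geq0$ is invariant under the orthogonal transformations of $V$, then
\[
 (\E_{\bt_0+\bxi}X)^2\leq\exp\{\|\bxi\|^4/(2d)\}\,\E_{\bt_0}X^2 .
\]
In particular, for any spherical prior and any $\bt\in V_\gamma$,
\begin{equation}\label{eq:ceiling}
 \E_{\bt}\BF_\gamma^{1/2}\leq\exp\{\|\bt\|^4/(4k_\gamma)\}.
\end{equation}
\end{lem}
\begin{proof}
By invariance we may average $\bxi$ over its sphere in $V$. The likelihood ratio of
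this mixture to $\PR_{\bt_0}$ has second moment $\E\exp(\|\bxi\|^2\upsilon_d)$.
This is at most $\exp\{\|\bxi\|^4/(2d)\}$, since
$\E\upsilon_d^{2j}\leq(2j-1)!!/d^j$. Now apply the Cauchy--Schwarz inequality.
For \eqref{eq:ceiling}, use $\E_{\bm0}\BF_\gamma=1$.
\end{proof}

\begin{lem}\label{lem:R2}
Let $V\perp\bm1_n$ have dimension $s$. Let $\lambda$ and $\lambda'$ be the squared
lengths of the components of $\bt$ in $V$ and orthogonal to $V$. If
$\lambda+\lambda'=o(N)$, then
\[
 NR_V^2-s=\{1+o_P(1)\}\Bigl\{\Bigl(1-\frac sN\Bigr)\lambda-\frac sN\lambda'
 +O_P\bigl(\sqrt{s+\lambda+\lambda'}\bigr)\Bigr\}.
\]
\end{lem}
\begin{proof}
Write $R_V^2=W/(W+W')$ with independent $W\sim\chi^2_s(\lambda)$ and
$W'\sim\chi^2_{N-s}(\lambda')$. The left side is $N/(W+W')$, which tends to one in
probability, times $(1-s/N)W-(s/N)W'$. The latter has mean
$(1-s/N)\lambda-(s/N)\lambda'$ and variance at most $4(s+\lambda+\lambda')$.
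\end{proof}

\begin{lem}\label{lem:mass}
Let $\Pi_\gamma$ be spherical, $s=k_\gamma$, and $\BF_\gamma\pto0$ under $\M_1$.
Then, for some $\omega\to\infty$, the prior probability of
$\lambda\geq\omega\sqrt s$ tends to one. For a mixture of $g$-priors, the same is
true of $g\geq\omega/\sqrt s$.
\end{lem}
\begin{proof}
Fix $M,\delta>0$ and let $E=\{\BF_\gamma\leq\delta\}$. By Lemma \ref{lem:second},
$\PR_{\bt}(E^c)^2\leq e^{M^2/2}\PR_{\bm0}(E^c)\to0$ uniformly over
$\bt\in V_\gamma$ with $\|\bt\|^2\leq M\sqrt s$. Then \eqref{eq:change} gives
$\delta\geq\{1-o(1)\}\pi_\gamma([0,M\sqrt s])$. Hence
$\pi_\gamma([0,M\sqrt s])\to0$ for each $M$. For a mixture of $g$-priors, the prior
probability of $g\leq M/\sqrt s$ is at most $2\pi_\gamma([0,2M\sqrt s])$, because
$\PR(\chi_s^2\leq2s)\geq1/2$. Finally let $M$ tend to infinity slowly.
\end{proof}

The next lemma compares the two Bayes factors without any knowledge of $\Pi_*$.
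Let $s=k_\gamma$ and $d=k-s$. Let $W_1$ and $W_2$ be the squared lengths of the
projections of $\bm y$ on $V_\gamma$ and on its orthogonal complement in $V_*$.
Write $\PR_{\lambda,\rho}$ for probabilities at $\bt_0+\sqrt\rho\,\bm e$, where
$\bt_0\in V_\gamma$ and $\|\bt_0\|^2=\lambda$. For the events below, the direction
of $\bt_0$ is irrelevant.

\begin{lem}\label{lem:key}
Let $\Pi_\gamma$ and $\Pi_*$ be spherical, $d\geq k/2$, $T\geq\rho^2/k$ and $w>0$.
Put $S=\{W_1\geq wW_2\}$ and $E=S\cap\{\BF_*\geq e^{-T}\BF_\gamma\}$. For every
interval $I$,
\[
 \pi_\gamma(I)\,\inf_{\lambda\in I}\PR_{\lambda,\rho}(E)^2\leq e^{2T}\PR_{\bm0}(S).
\]
Moreover, for $0<a<1$,
\begin{equation}\label{eq:chernoff}
 \PR_{\bm0}(S)\leq(1-a)^{-s/2}(1+aw)^{-d/2}.
\end{equation}
\end{lem}
\begin{proof}
Under $\M_1$, the ratio $W_1/W_2$ is independent of $W_1+W_2$ and the residual sum
of squares jointly. So $S$ is independent of $\BF_*$. By \eqref{eq:change},
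\[
 \int\PR_{\lambda,0}(E)\,\pi_\gamma(d\lambda)=\E_{\bm0}[\BF_\gamma1_E]
 \leq e^T\E_{\bm0}[\BF_*1_S]=e^T\PR_{\bm0}(S).
\]
Lemma \ref{lem:second} gives
$\PR_{\lambda,\rho}(E)^2\leq e^{T}\PR_{\lambda,0}(E)$, and the first claim
follows. The second is Markov's inequality for $\exp\{a(W_1-wW_2)/2\}$.
\end{proof}

\subsection*{Preparation: non-random part}
\begin{lem}\label{lem:lower}
Let $x<1$ and $Nx\geq s+3\rho$.
\begin{enumerate}
\item If $0<\lambda\leq\rho$, then
 $2\log L_{s,\lambda}(x)\geq\min\{\lambda\rho/s,\sqrt{\lambda\rho}\}$.
\item If $gs\leq2\rho$, then $2\log G_{s,g}(x)\geq\rho g/(1+g)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $b_j=x^j(N/2)_j/(s/2)_j$. Then $b_0=1$, and
$b_j\geq\{Nx/(s+j-1)\}^j$ for $j\geq1$ by the arithmetic--geometric mean
inequality. If $J$ is Poisson with mean $\tau/2$, then \eqref{eq:L} reads
$L_{s,\lambda}(x)=e^{(\tau-\lambda)/2}\E[b_J(\lambda/\tau)^J]$. Also
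\[
 \E[J\log(s+J-1);\,J\geq1]=\frac\tau2\,\E\log(s+J)\leq\frac\tau2\log(s+\tau/2).
\]
Jensen's inequality therefore gives
\[
 2\log L_{s,\lambda}(x)\geq\tau-\lambda+\tau\log\frac{\lambda Nx}{\tau(s+\tau/2)}.
\]
Take $\tau=\lambda+\delta$ with
$\delta=\min\{\lambda\rho/s,\sqrt{\lambda\rho}\}$. Then
$\tau(s+\tau/2)\leq\lambda s+\delta s+\lambda^2+\delta^2\leq\lambda(s+3\rho)$,
so the last logarithm is nonnegative. This proves part 1. For part 2,
\[
 2\log G_{s,g}(x)\geq\frac{gNx}{1+g}-gs=\frac{g}{1+g}(Nx-s-gs).\qedhere
\]
\end{proof}

\subsection*{Main part}
Let $C\geq1$ be a constant for the $O(\cdot)$ bound in (a) or (b). Since
$\rho/\sqrt k\to\infty$ and $\rho\leq Ck/\sqrt s$, we have $s=o(k)$. Thus
$k\to\infty$ and $d\geq k/2$. Put $b=C_0n$ under the last assumption of the
theorem, and $b=\infty$ otherwise. In either case $\pi_\gamma([0,b])\geq3c$ for a
constant $c>0$.

First assume (a), or (b) with $s\to\infty$. Then $\rho=o(k)$. Put
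$T=\rho^2/k\to\infty$. Each $n$ falls under Case 1 or Case 2.

\medskip\noindent
\emph{Case 1: $\pi_\gamma([\rho,b])\geq c$.}
Let $w=(s+\rho/2)/d\to0$, and use \eqref{eq:chernoff} with $a=16\rho/k\to0$.
From $-\log(1-a)\leq a+a^2$ and $\log(1+t)\geq t-t^2/2$,
\[
 2\log\PR_{\bm0}(S)\leq-a\rho/2+a^2(s+dw^2/2)=-8T+o(T).
\]
So $\PR_{\bm0}(S)\leq e^{-3T}$. By Lemma \ref{lem:key} we can choose
$\lambda\in[\rho,b]$ with $\PR_{\lambda,\rho}(E)\to0$. Under $\PR_{\rho,\rho}$, the
variable $W_1-wW_2$ has mean $(1/2-w)\rho$ and variance $O(k)=o(\rho^2)$. As $W_1$
is stochastically increasing in $\lambda$, it follows that
$\PR_{\lambda,\rho}(S)\to1$. Hence $\BF_*/\BF_\gamma<e^{-T}$ with high probability
when $\|\bt_0\|^2=\lambda$.

\medskip\noindent
\emph{Case 2: $\pi_\gamma([0,\rho])\geq2c$.}
Take $\|\bt_0\|^2=4\rho$. By Lemma \ref{lem:R2} and \eqref{eq:ceiling}, with high
probability
\begin{equation}\label{eq:case2}
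 NR_\gamma^2\geq s+3\rho,\qquad\log\BF_*\leq13T .
\end{equation}
Under (a), Lemma \ref{lem:mass} gives $\pi_\gamma([\omega\sqrt s,\rho])\geq c$.
For $\lambda$ in this interval, Lemma \ref{lem:lower} gives
\[
 2\log L_{s,\lambda}(R_\gamma^2)
 \geq\sqrt\omega\,\min\{\rho s^{-1/2},\ \rho^{1/2}s^{1/4}\}
 \geq\sqrt\omega\,C^{-3/2}\,T
\]
on the event \eqref{eq:case2}. The last step uses $\rho\leq Cks^{-1/2}$ for the
first term and $\rho^{3/2}\leq C^{3/2}ks^{1/4}$ for the second.

Under (b), $\PR(\chi_s^2\geq s/2)\to1$. So, by Lemma \ref{lem:mass}, the range
$\omega/\sqrt s\leq g\leq2\rho/s$ has prior probability at least $c$. For such $g$,
on the event \eqref{eq:case2},
\[
 2\log G_{s,g}(R_\gamma^2)\geq\frac{\rho}{2}\min\{1,\omega/\sqrt s\}
 \geq\frac{\min\{\sqrt s,\omega\}}{2C}\,T .
\]
In both cases $T^{-1}\log\BF_\gamma\pto\infty$, and \eqref{eq:case2} yields
$\BF_*/\BF_\gamma\pto0$.

\medskip\noindent
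\emph{Case 3: assumption \textup{(b)} with $s$ bounded.}
Now put $T=C^2k\geq\rho^2/k$. By \eqref{eq:chernoff} with $a=1/2$, there is a
constant $w$ such that $\PR_{\bm0}(S)\leq e^{-3T}$. Let $M=2w(1+C)$. Since
$\E W_2\leq(1+C)k$, Chebyshev's inequality gives $\PR_{\lambda,\rho}(S)\to1$
uniformly in $\lambda\geq Mk$.

Choose a constant $\delta>0$ with $\PR(\chi_1^2\leq\delta)\leq c$. Then
$g\leq b/\delta$ has prior probability at least $2c$. By Lemma \ref{lem:mass}, the
range $\omega/\sqrt s\leq g\leq b/\delta$ has prior probability at least $c$.
The $\chi_s^2$ density at $t\geq1$ is at least a constant times $e^{-t}$. So,
uniformly over this range of $g$,
\[
 \PR\bigl(Mk/g+1\leq\chi_s^2\leq Mk/g+2\bigr)\geq e^{-o(k)}.
\]
Thus $I=[Mk,\,Mk+2b/\delta]$ has $\pi_\gamma(I)\geq e^{-o(T)}$. Lemma \ref{lem:key}
provides $\lambda\in I$ with $\PR_{\lambda,\rho}(E)\to0$, and we conclude as in
Case 1.

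\medskip
In all three cases, $\|\bt_0\|^2=O(n)$ when $b=C_0n$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\subsection*{Preparation: the closed-form Bayes factors}
Let $V'\subsetneq V\subseteq V_*$, and put
\[
 d=\dim V-\dim V',\qquad\nu=(N-\dim V)/2,\qquad
 Z=\log\frac{1-R_{V'}^2}{1-R_V^2}.
\]
For $\bt\in V$, the variable $e^{-Z}$ is $\mathrm{Beta}(\nu,d/2+J)$ given $J$, where
$J$ is Poisson with mean $\dist^2(\bt,V')/2$. For $\bt\in V'$, the cumulant
function of $Z$ is therefore
\[
 \phi(t)=\log\frac{\Gamma(\nu-t)\,\Gamma(\nu+d/2)}{\Gamma(\nu)\,\Gamma(\nu+d/2-t)},
\]
and \eqref{eq:Q} gives $Q_V/Q_{V'}=\exp\{\kappa Z-\phi(\kappa)\}$.
By \eqref{eq:kappa}, $\nu-\kappa\geq\kappa(1-\epsilon)/\epsilon\geq1$.
For $x\geq1$, the digamma function satisfies $\psi'(x)\leq2/x$ and
$x^{-2}\leq-\psi''(x)\leq3x^{-2}$. Hence
\begin{equation}\label{eq:phi}
 \phi(\kappa)\leq\kappa\phi'(\kappa)\leq\frac{d\epsilon}{1-\epsilon},\qquad
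 \frac{d}{2(N/2-t)^2}\leq\phi''(t)\leq\frac{2d\epsilon^2}{\kappa^2(1-\epsilon)^2}
 \quad(t\leq\kappa).
\end{equation}
Define
\[
 \Delta(\rho,d)=\kappa\log\Bigl(1+\frac{\rho}{4N}\Bigr)
 -\frac{2d\epsilon^2}{(1-\epsilon)^2}.
\]

\begin{lem}\label{lem:Q}
\begin{enumerate}
\item If $\bt\in V'$, then $\E_{\bt}[Q_V/Q_{V'}]=1$ and, with $\alpha=2\kappa/N$,
\[
 \E_{\bt}\bigl[(Q_V/Q_{V'})^{1/2}\bigr]\leq
 \Bigl\{1+\frac{\alpha^2}{4(1-\alpha)}\Bigr\}^{-d/4}.
\]
\item Let $\bt\in V_\gamma$ and $\dist^2(\bt,V_{\gamma'})\geq\rho\to\infty$. If
 $\dim(V_\gamma+V_{\gamma'})-k_{\gamma'}\leq\bar d$, then
 $Q_{\gamma'}/Q_\gamma=O_P(e^{-\Delta(\rho,\bar d)})$.
\end{enumerate}
\end{lem}
\begin{proof}
In part 1, the first claim is immediate, and the second expectation equals
$\exp\{\phi(\kappa/2)-\phi(\kappa)/2\}$. By \eqref{eq:phi}, the function
$\phi(t)+(d/2)\log(1-2t/N)$ is convex. Comparing its values at $0$, $\kappa/2$ and
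$\kappa$ gives the bound.

In part 2, take $V=V_\gamma+V_{\gamma'}$ and $V'=V_{\gamma'}$. Then
\[
 \E[Q_{V'}/Q_V\mid J]=e^{\phi(\kappa)+\phi(-\kappa)}
 \prod_{i=0}^{J-1}\Bigl(1-\frac{\kappa}{\nu+d/2+\kappa+i}\Bigr).
\]
By \eqref{eq:phi}, the exponent is at most $2\bar d\epsilon^2/(1-\epsilon)^2$.
Since $\nu+d/2+\kappa\leq N$, the product is at most
$\exp\{-\kappa\sum_{i<J}(N+i)^{-1}\}\leq(1+J/N)^{-\kappa}$. Also $J\geq\rho/4$ with
high probability. So $Q_{\gamma'}/Q_V=O_P(e^{-\Delta(\rho,\bar d)})$ by Markov's
inequality, while $Q_V/Q_\gamma=O_P(1)$ by part 1.
\end{proof}

Part 2 disposes of models which omit a true effect. The next lemma also disposes of
models which are too large. It moves most of each prior to a component which
contributes little to the Bayes factor. Let $\ell(\gamma)$ be the number of models
strictly contained in $\M_\gamma$.

\begin{lem}\label{lem:mix}
Suppose that $\rho\to\infty$ and $\Delta=\Delta(\rho,k)\to\infty$. Suppose that
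each $\gamma\neq1$ has a prior whose Bayes factor $D_\gamma$ satisfies
\begin{equation}\label{eq:D}
 D_\gamma\pto0\ \text{ under }\M_1,\qquad D_\gamma\leq e^{\Delta/4}Q_\gamma^{1/2}.
\end{equation}
Then the Bayes factors
$\BF_\gamma=\Delta^{-\ell(\gamma)}Q_\gamma+(1-\Delta^{-\ell(\gamma)})D_\gamma$,
obtained by mixing the two priors, are consistent at separation $\rho$.
\end{lem}
\begin{proof}
Under $\M_1$, $\BF_\gamma\leq Q_\gamma/\Delta+D_\gamma\pto0$ for $\gamma\neq1$.
Now let $\gamma\neq1$, $\bt\in\Theta_\gamma(\rho)$ and $\gamma'\neq\gamma$. Then
\[
 \frac{\BF_{\gamma'}}{\BF_\gamma}\leq
 \Delta^{\ell(\gamma)-\ell(\gamma')}\frac{Q_{\gamma'}}{Q_\gamma}
 +\Delta^{\ell(\gamma)}e^{\Delta/4}
 \Bigl(\frac{Q_{\gamma'}}{Q_\gamma}\Bigr)^{1/2}\Bigl(\frac{Q_1}{Q_\gamma}\Bigr)^{1/2}.
\]
We apply Lemma \ref{lem:Q}. If $V_{\gamma'}\supsetneq V_\gamma$, then
$\ell(\gamma')>\ell(\gamma)$ and $Q_{\gamma'}/Q_\gamma=O_P(1)$. Otherwise
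$Q_{\gamma'}/Q_\gamma=O_P(e^{-\Delta})$. Either way the first term tends to zero in
probability. The second term is $O_P(\Delta^{\ell(\gamma)}e^{-\Delta/4})$, because
$Q_1/Q_\gamma=O_P(e^{-\Delta})$.
\end{proof}

\subsection*{Main part}
Let $\rho_0$ denote $\rho_G$ or $\rho_S$, according to the class of priors.

\medskip\noindent
\emph{Necessity.} Suppose that the Bayes factors are consistent but
$\rho/\rho_0\not\to\infty$. Pass to a subsequence along which $\rho=O(\rho_0)$, the
maximum in \eqref{eq:rates} is attained at a fixed $\gamma$, and each of $k_\gamma$
and $\rho/\sqrt k$ is bounded or tends to infinity. If $\rho/\sqrt k\to\infty$,
Theorem \ref{thm:fail} contradicts consistency. If $\rho=O(\sqrt k)$, then
\eqref{eq:ceiling} gives $\BF_*=O_P(1)$ at $\sqrt\rho\,\bm e\in\Theta_*(\rho)$,
which is again a contradiction.

\medskip\noindent
\emph{Sufficiency.} Let $\rho/\rho_0\to\infty$. Consistent priors exist in the
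class exactly when the numerical sequence
\[
 \inf_{\text{priors}}\ \max_\gamma\ \sup_{\bt\in\Theta_\gamma(\rho)}
 \E_{\bt}\Bigl[1-\BF_\gamma\Big/\textstyle\sum_{\gamma'}\BF_{\gamma'}\Bigr]
\]
tends to zero. So we may pass to subsequences, and it is enough to treat the three
cases below. We may also decrease $\rho$.

\medskip\noindent
\emph{Case 1: $\rho_0=o(k)$.} Replace $\rho$ by $\min\{\rho,\sqrt{k\rho_0}\}$, so
that $\rho=o(k)$. Put $\epsilon=\sqrt{\rho\rho_0}/k$. Then
\[
 \epsilon\to0,\qquad\epsilon k/\rho\to0,\qquad\epsilon k/\rho_0\to\infty .
\]
Therefore $\Delta\asymp\epsilon\rho$ and $\epsilon^2k=o(\Delta)$. Since
$\rho_0\geq\sqrt k$, we also have $\epsilon^2k\to\infty$, and so
$\Delta\to\infty$. Fix $\gamma\neq1$, let $s=k_\gamma$, and let $\phi$ refer to
$V=V_\gamma$, $V'=\{\bm0\}$. We construct $D_\gamma$ satisfying \eqref{eq:D}.

If $k/\sqrt s\leq\rho_0$, let $D_\gamma$ be \eqref{eq:Q} with exponent $\kappa/2$.
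This comes from a mixture of $g$-priors. Here $\epsilon^2s\to\infty$, so part 1 of
Lemma \ref{lem:Q}, with $\epsilon/2$ in place of $\epsilon$, gives $D_\gamma\pto0$
under $\M_1$. By \eqref{eq:phi},
\[
 \log(D_\gamma/Q_\gamma^{1/2})=\phi(\kappa)/2-\phi(\kappa/2)=O(\epsilon^2k)=o(\Delta).
\]

The alternative $k/\sqrt s>\rho_0$ occurs only for the spherical class. It implies
$k^{2/3}s^{1/6}\leq\rho_0$ and $s<\sqrt k$. Take the uniform prior on the sphere of
squared radius $\lambda=\epsilon^3k$, so that $D_\gamma=L_{s,\lambda}(R_\gamma^2)$.
We have $\lambda=o(N)$ and $\lambda/\sqrt s\geq(\epsilon k/\rho_0)^3\to\infty$.
By Lemma \ref{lem:R2}, the probability of $E=\{NR_\gamma^2\leq s+\lambda/4\}$ tends
to one under $\M_1$ and to zero on that sphere. By \eqref{eq:change},
$\E_{\bm0}[D_\gamma1_E]\to0$, and so $D_\gamma\pto0$ under $\M_1$. Next, use
\eqref{eq:Lupper} with $a=\kappa/N\asymp\epsilon$, and \eqref{eq:phi}:
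\[
 \log(D_\gamma/Q_\gamma^{1/2})\leq\frac{\lambda N}{2\kappa}+\frac{\phi(\kappa)}2
 =O(\epsilon^2k+\epsilon s)=o(\Delta).
\]
The last step uses $s<\sqrt k=o(\rho)$. Lemma \ref{lem:mix} completes this case.

\medskip\noindent
\emph{Case 2: $\rho_0\asymp k$ and $k=o(N)$.} Replace $\rho$ by $\min\{\rho,N\}$;
we still have $\rho/k\to\infty$. Put $\epsilon=1-(k/\rho)^{1/4}$. Then
\eqref{eq:kappa} holds, $\Delta\asymp\rho\to\infty$, and $\alpha=2\kappa/N\to1$.
The two parts of Lemma \ref{lem:Q} show that $\{Q_\gamma\}$ itself is consistent.

\medskip\noindent
\emph{Case 3: $\rho_0\asymp k\asymp N$.} Put $\epsilon=1/2$. As
$\rho/N\to\infty$, we have $\Delta/N\to\infty$. Define $g\to\infty$ by
$\log(1+g)=\sqrt{\Delta/N}$, and let $D_\gamma=G_{s,g}(R_\gamma^2)$ with
$s=k_\gamma$. Then $D_\gamma\leq(1+g)^{N/2}=e^{o(\Delta)}$, while
$Q_\gamma\geq e^{-\phi(\kappa)}\geq e^{-k}$. This gives the second condition in
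\eqref{eq:D}. The $F$ statistic of $\M_\gamma$ against $\M_1$ has law $F_{s,N-s}$
under $\M_1$, and law $(1+g)F_{s,N-s}$ when $\bt$ is drawn from the $g$-prior.
The probability that it is at most $\sqrt g$ tends to one under the first law and
to zero under the second. As in Case 1, \eqref{eq:change} gives $D_\gamma\pto0$
under $\M_1$, and Lemma \ref{lem:mix} applies. \qed

\medskip\noindent
\emph{Proof of part 1 of Corollary \ref{cor:region}.} We may assume $\rho\leq N$.
Then $\Delta(\rho,k)\asymp\epsilon\rho\to\infty$. The dimensions of strictly nested
models differ by at least $q-1$, and $\alpha^2(q-1)\asymp\epsilon^2q\to\infty$.
The claim follows from the two parts of Lemma \ref{lem:Q}. \qed

\section{Proof of Theorem \ref{thm:trade}}
\label{app:trade}
Let $\PO_\gamma=\BF_\gamma\,\PR(\M_\gamma)/\PR(\M_1)$ be the posterior odds against
$\M_1$.

\subsection*{Sufficiency}
Let $\delta=\min_j\rho_B\rho_j/d_j\to\infty$, and note that
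$\rho_B\geq\sqrt\delta$. Use $\{Q_\gamma\}$ with
$\epsilon=\delta^{1/4}/\rho_B\to0$, and take
$\PR(\M_\gamma)\propto\delta^{-\ell(\gamma)}$. For each effect $j$ we have
$\epsilon d_j/\rho_j\leq\delta^{-3/4}$, and so
\[
 \Delta(\rho_j,3d_j)\asymp\epsilon\rho_j\geq\delta^{1/4}.
\]
Let $\M_\gamma$ be true and $\gamma'\neq\gamma$. If
$V_{\gamma'}\supsetneq V_\gamma$, part 1 of Lemma \ref{lem:Q} gives
$\PO_{\gamma'}/\PO_\gamma=O_P(1/\delta)$. Otherwise, let $j$ be the last of
$B,A,AB$ which belongs to $\M_\gamma$ but not to $\M_{\gamma'}$. Part 2 of that
lemma applies with $\rho=\rho_j$ and $\bar d=3d_j$. It gives
$\PO_{\gamma'}/\PO_\gamma=O_P(\delta^4e^{-\Delta(\rho_j,3d_j)})\pto0$.
No upper bound on $\|\bt\|$ was used.

\subsection*{Necessity}
Assume that the posterior is consistent. By \eqref{eq:weights}, the bound
\eqref{eq:ceiling} holds for $\PO_\gamma$. Applied to $\M_{B+1}$ and $\M_{A+1}$, it
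gives
\begin{equation}\label{eq:diag}
 \rho_B^2/d_B\to\infty,\qquad\rho_A^2/d_A\to\infty .
\end{equation}
Fix $j\in\{A,AB\}$ and write $\rho=\rho_j$. Suppose, for a contradiction, that
$\rho_B\rho\leq Cd_j$ along a subsequence, for a constant $C$. Then also
$\rho_B^2\leq CN$.

We describe parameters by $(\lambda_A,\lambda_B,\lambda_{AB})$. All those used
below have $\|\bt\|^2\leq12\rho=o(n)$. Let $W_A$ and $W_B$ be the sums of squares
for the main effects, and let $W'$ be the residual sum of squares of the additive
model. Put $s=d_A+d_B$, so that $s\leq N/2$ and $\rho/\sqrt s\to\infty$. Define
\[
 U=-\log(1-R^2_{A+B+1}),\qquad U_A=-\log(1-R^2_{A+1}),\qquad
 Z=U-U_A=\log(1+W_B/W').
\]
Write $\max\{0,\log\PO_{A+B+1}\}=f(U)$, and set $f=0$ on the negative half-line.
The function $f$ is finite, nonnegative and nondecreasing. Fix the constant
$M=48(36C+1)$. We show that detecting $B$ in the presence of $A$ forces $f$ to grow
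faster than \eqref{eq:ceiling} allows. Consistency holds along every eligible
sequence, so the statements below are uniform in $t\in[\rho,2\rho]$.

\medskip\noindent
\emph{Step 1: $f$ rises by $M$ over a short interval.}
At $(t,\lambda_B,0)$ with $\lambda_B\in\{0,\rho_B\}$, Chebyshev's inequality and
\eqref{eq:diag} give
\[
 (N-s)W_B/W'=d_B+\lambda_B+o_P(\rho_B).
\]
Let $z_0=\log\{1+\max(d_B-\rho_B,0)/(N-s)\}$ and $\zeta=6\rho_B/N$. Then, with high
probability, $Z\geq z_0$ at $(t,0,0)$ and $Z\leq z_0+\zeta$ at $(t,\rho_B,0)$.

At $(t,0,0)$ the true model is $\M_{A+1}$, so $f(U)\leq\log\PO_{A+1}$ with high
probability. Hence, with high probability,
\begin{equation}\label{eq:transfer}
 f(U_A+z_0)\leq\log\PO_{A+1}.
\end{equation}
This event depends only on $R^2_{A+1}$. Apply Lemma \ref{lem:second} to its
complement, with $V$ the space orthogonal to $\bm1_n$ and $V_{A+1}$. As
$\dim V\geq N/2$ and $\rho_B^2\leq CN$, \eqref{eq:transfer} also holds with high
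probability at $(t,\rho_B,0)$. There the true model is $\M_{A+B+1}$, and so, with
high probability,
\[
 f(U-\zeta)\leq f(U_A+z_0)\leq\log\PO_{A+1}\leq f(U)-M .
\]
Let $u_0=-\log\{1-(s+4\rho)/N\}$ and
\[
 \mathcal U=\{u\leq u_0:\ f(u)-f(u-\zeta)\geq M\}.
\]
Using Lemma \ref{lem:R2} for the inequality $U\leq u_0$, we conclude that at
$(t,\rho_B,0)$, with high probability,
\begin{equation}\label{eq:good}
 U\in\mathcal U\quad\text{and}\quad W_A+W_B+W'\leq2N .
\end{equation}

\medskip\noindent
\emph{Step 2: the rises add up.}
Draw $t$ uniformly from $[\rho,2\rho]$. Given $t$, $W=W_A+W_B$ has law
$\chi^2_s(t+\rho_B)$. Let $\varphi_r$ be the central $\chi^2_r$ density. By the
Poisson representation, the $\chi^2_s(\lambda)$ density at $w$, integrated over
$\lambda>0$, equals $2\sum_{i\geq0}\varphi_{s+2i}(w)$. For $r\geq2$,
\[
 2\varphi_r(w)=\PR(\chi^2_{r-2}\leq w)-\PR(\chi^2_r\leq w),
\]
with $\chi_0^2=0$. Since $s\geq2$, the sum telescopes and is at most one. Thus $W$
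has density at most $1/\rho$, and it is independent of $W'$. As
$U=\log(1+W/W')$, the conditional density of $U$ given $W'$ is at most $2N/\rho$ on
the set where $W+W'\leq2N$. The event \eqref{eq:good} has probability at least
$1/2$. Hence the Lebesgue measure of $\mathcal U$ is at least $\rho/(4N)$, and
\[
 \frac{M\rho}{4N}\leq\int_{-\infty}^{u_0}\{f(u)-f(u-\zeta)\}\,du
 =\int_{u_0-\zeta}^{u_0}f(u)\,du\leq\zeta f(u_0).
\]
That is, $f(u_0)\geq M\rho/(24\rho_B)$.

\medskip\noindent
\emph{Step 3: contradiction.}
Take the parameter $(10\rho,\rho_B,0)$ if $j=A$, and $(10\rho,\rho_B,\rho)$ if
$j=AB$. Let $\M_\gamma$ be the true model, so that $k_\gamma\geq d_j$. By Lemma
\ref{lem:R2} and $s\leq N/2$, we have $U\geq u_0$ with high probability. By
consistency and Step 2, with high probability,
\[
 \log\PO_\gamma\geq\log\PO_{A+B+1}\geq\frac{M\rho}{24\rho_B}
 =\frac{2(36C+1)\rho}{\rho_B}.
\]
Therefore $\E\,\PO_\gamma^{1/2}\geq\frac12\exp\{(36C+1)\rho/\rho_B\}$. But
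\eqref{eq:ceiling} gives
\[
 \E\,\PO_\gamma^{1/2}\leq\exp(36\rho^2/d_j)\leq\exp(36C\rho/\rho_B).
\]
The two bounds are incompatible, because $\rho/\rho_B\geq1$. Together with
\eqref{eq:diag}, this proves \eqref{eq:product}. \qed

\end{document}
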